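\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{I_{d\times d}}

\begin{document}

\title{A short proof of the delta method bound for the multivariate normal approximation of the maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anastasiou and Gaunt used Stein's method to bound the error in the multivariate normal approximation of a maximum likelihood estimator (MLE) that a smooth map turns into a sample mean. We give a short, elementary proof of their bound, with the constant in its first term reduced by the factor $8/(3\pi)$. The Stein equation, and the results needed to use it, are replaced by one differentiation: we keep each summand with probability $p$, restore the lost variance with Gaussian noise, and differentiate in $p$. The bound for the normal model with unknown mean and variance improves as a consequence.
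\end{abstract}

\section{Introduction}

In a regular parametric model the MLE is approximately normal, and one would like to know the size of the error for a given sample size. Explicit bounds were found by Anastasiou and Reinert \cite{AR} for a scalar parameter and by Anastasiou \cite{A} for a vector parameter. Better bounds are available when a smooth function of the MLE is a sample mean. This was shown by Anastasiou and Ley \cite{AL} in one dimension and by Anastasiou and Gaunt \cite[Theorem 2.2]{AG} in general. Our purpose is to simplify the proof of the last result.

The only earlier proof known to us is the original one. It needs the solution of the multivariate Stein equation, an expansion of the Stein operator \cite[Lemma 2.1]{GR}, and an estimate for the third derivatives of the solution \cite[Proposition 2.1]{G}. Later work on the MLE \cite{AG2}, on the delta method \cite{GS} and on sums \cite{R} also rests on Stein's method, and measures the error in other norms. The proof below needs none of these three ingredients. Its quantitative part uses only Taylor's theorem and differentiation of the Gaussian density.

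The interpolation we use, random deletion of summands compensated by Gaussian noise, is a relative of Lindeberg's replacement method \cite{L} and is not new. Aronow and Lopatto \cite[Sections 1.2 and 4]{ArL} describe it, note that it loses a logarithm for indicators of rectangles, and differentiate a rescaled version by the product rule and the heat equation; see also \cite{CCKK}. Our observation is that for twice differentiable test functions the plain version suffices. It needs no preliminary smoothing, and it produces the two moment terms of \cite{AG} in the same proportion and with a smaller constant. From \cite{AG} we keep the comparison of the MLE with a sum, the truncation, and the way in which the mean and covariance of the sum are identified. These steps are proved again here, in a few lines each.

The setting is as follows. The observations $X_1,X_2,\ldots$ are i.i.d.\ random vectors in $\R^t$ with density or mass function $f(\cdot\,|\,\theta_0)$, where $\theta_0$ lies in an open set $\Theta\subset\R^d$. The MLE $\hat\theta_n$ based on $X=(X_1,\ldots,X_n)$ exists, is unique, and satisfies
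\begin{equation}\label{structure}
q(\hat\theta_n)=\frac1n\sum_{i=1}^n g(X_i),
\end{equation}
where $g:\R^t\to\R^d$, and $q:\Theta\to\R^d$ is twice differentiable with invertible Jacobian $J=\nabla q(\theta_0)$. As in \cite{AG}, this is a property of the sequence of estimators: it holds for all large sample sizes, as well as for the one at which the bound is evaluated.

Section 2 contains the theorem and its proof. Section 3 specialises it to the normal model with unknown mean and variance.

\section{The general bound}

Write $\ell(\theta;x)=\log f(x|\theta)$, let $I(\theta)$ be the Fisher information of one observation, and let $Z\sim\mathrm N_d(0,\Id)$. Square roots of matrices are the positive definite ones. We work under the regularity conditions that \cite{AG} takes from \cite{D}.
\begin{itemize}[leftmargin=0.75in,itemsep=0pt]
\item[(R.C.1)] The parameter is identifiable.
\item[(R.C.2)] The function $\ell$ has three continuous derivatives in $\theta$.
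\item[(R.C.3)] Near each $\theta_0\in\Theta$, its third derivatives are dominated by a function of $x$ with finite expectation.
\item[(R.C.4)] The score $\nabla\ell(\theta;X_1)$ has mean zero under $\theta$.
\item[(R.C.5)] The matrix $I(\theta)=\E_\theta[\nabla\ell\,\nabla\ell^\intercal]=-\E_\theta[\nabla^2\ell]$ is finite and positive definite.
\end{itemize}
They enter only through the following textbook result \cite[Section 4.4]{D}, which is also quoted in \cite{AG} and gives no rate. As is customary under these conditions, the MLE is understood to be the consistent solution of the likelihood equations.

\begin{theorem}\label{classical}
Under (R.C.1)--(R.C.5), $\sqrt n\,I(\theta_0)^{1/2}(\hat\theta_n-\theta_0)$ converges in distribution to $Z$.
\end{theorem}

The test functions belong to $C_b^2(\R^d)$, the class of functions that are bounded together with their partial derivatives of orders one and two. Put $\|h\|=\sup|h|$, $|h|_1=\max_j\|\partial_jh\|$ and $|h|_2=\max_{j,k}\|\partial_{jk}h\|$. For vectors, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms. Define
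\begin{align*}
K&=J\,I(\theta_0)^{-1}J^\intercal, & L&=I(\theta_0)^{1/2}J^{-1},\\
D&=\hat\theta_n-\theta_0, & T&=\sqrt n\,I(\theta_0)^{1/2}D,\\
\xi_i&=K^{-1/2}\big(g(X_i)-q(\theta_0)\big), & W&=n^{-1/2}(\xi_1+\cdots+\xi_n),
\end{align*}
and the two error vectors
\begin{equation}\label{Adef}
A_1=n(L-K^{-1/2})\big(q(\hat\theta_n)-q(\theta_0)\big),\qquad
A_2=nL\big(q(\hat\theta_n)-q(\theta_0)-JD\big).
\end{equation}
Coordinates are written $\xi_{ij}$, $A_{1j}$ and $A_{2j}$. For $\epsilon>0$ let $G=\{\|D\|_\infty<\epsilon\}$, the event denoted $\{|Q_{(m)}|<\epsilon\}$ in \cite{AG}.

\begin{theorem}\label{main}
In the setting of Section 1, assume (R.C.1)--(R.C.5), and let
\[
\beta=\E\big[\|\xi_1\|_2\,(\|\xi_1\|_1^2+2d)\big].
\]
For every $\epsilon>0$ and every $h\in C_b^2(\R^d)$,
\begin{equation}\label{new}
|\E h(T)-\E h(Z)|\le\frac{\beta|h|_2}{3}\sqrt{\frac{2}{\pi n}}
+\frac{2\|h\|}{\epsilon^2}\,\E\|D\|_2^2
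+\frac{|h|_1}{\sqrt n}\,\E\big[\|A_1-A_2\|_1\mathbf 1_G\big].
\end{equation}
In particular, if $\Prob(G)>0$, the bound of Anastasiou and Gaunt holds:
\begin{align}
|\E h(T)-\E h(Z)|
&\le\frac{\sqrt\pi\,|h|_2}{4\sqrt2\,n^{3/2}}\sum_{i=1}^n\sum_{j,k,l=1}^d
\Big\{\E|\xi_{ij}\xi_{ik}\xi_{il}|+2\,|\E[\xi_{ij}\xi_{ik}]|\,\E|\xi_{il}|\Big\}\nonumber\\
&\quad+\frac{2\|h\|}{\epsilon^2}\,\E\|D\|_2^2
+\frac{|h|_1}{\sqrt n}\sum_{j=1}^d\Big\{\E\big[|A_{1j}|\,\big|\,G\big]+\E\big[|A_{2j}|\,\big|\,G\big]\Big\}.\label{old}
\end{align}
\end{theorem}

\begin{remark}\label{rem}
The following comments relate the statement to that of \cite{AG}. The proof does not depend on them.

\medskip
\noindent 1. In \cite{AG} the vector $A_2$ is written in Lagrange form. Suppose that the segment from $\theta_0$ to $\hat\theta_n$ lies in $\Theta$, as the expansion there requires; on $G$ this is automatic if $\Theta$ is convex or $\epsilon$ is small. Taylor's theorem gives points $\theta^{(k)}$ on the segment such that
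\begin{equation}\label{lagrange}
A_{2j}=\frac n2\sum_{k,l,m=1}^d L_{jk}D_lD_m\,M_{klm}(X),\qquad M_{klm}(X)=\partial_{lm}q_k(\theta^{(k)}).
\end{equation}
This is the expression in \cite[Theorem 2.2]{AG}. If one knows only upper bounds $\overline M_{klm}$ for $|\partial_{lm}q_k|$ on the $\epsilon$-box about $\theta_0$, it follows that \eqref{old} holds with $\frac n2\sum_{k,l,m}|L_{jk}D_lD_m|\,\overline M_{klm}$ in place of $|A_{2j}|$.

\medskip
\noindent 2. The proof in \cite{AG} puts such upper bounds into the \emph{signed} sum \eqref{lagrange}. That is a slip, and the theorem must be read in one of the two ways just given. To see this, fix $n$ and take
\[
\Theta=\R^2,\quad\theta_0=0,\quad q(\theta)=(\theta_1,\theta_2+\theta_1^2)^\intercal,\quad g(x)=x,\quad
C=\begin{pmatrix}1&0\\-1&n^{-1/2}\end{pmatrix},
\]
in the model $\mathrm N_2(q(\theta),CC^\intercal)$. Then $K=CC^\intercal$, $L=K^{-1/2}$, $A_1=0$, and the $\xi_i$ are standard normal. Writing $\sqrt n\,\bar X=CZ$, we get $\sqrt n\,D=C(Z_1,Z_2-Z_1^2)^\intercal$. Hence $\|T\|_2^2=Z_1^2+(Z_2-Z_1^2)^2$, which has mean $5$ rather than $2$. For a suitable radial $h$, the left side of \eqref{old} is therefore a positive number independent of $n$. But the upper bounds $\overline M_{1lm}=0$ and $\overline M_{2lm}=2$ turn the signed sum into the vector $n(D_1+D_2)^2L(0,1)^\intercal$, of length $n^{-1/2}(Z_2-Z_1^2)^2$. With $\epsilon=1$, the right side would tend to zero as $n\to\infty$.

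\medskip
\noindent 3. It is suggested in \cite[Remark 2.3]{AG} that $\E[|A_{1j}|\,|\,G]$ stays bounded as $n\to\infty$. Since $A_1=\sqrt n\,(LK^{1/2}-\Id)W$, Lemma \ref{moments} below shows that this holds for all $j$ only if $L=K^{-1/2}$. The term can, however, be avoided. Our proof uses only that the matrix $B=K^{-1/2}$ appearing in $\xi_i$ and $A_1$ satisfies $BKB^\intercal=\Id$, and $B=L$ does so too. Thus Theorem \ref{main} also holds with $\xi_i=L(g(X_i)-q(\theta_0))$ and $A_1=0$.
\end{remark}

We shall pass from $T$ to the sum $W$, and from $W$ to $Z$. The first lemma checks that $W$ is standardised, by the argument of \cite[Lemma 2.5]{AG}. The second takes the place of Stein's method. Note that, by \eqref{structure},
\begin{equation}\label{Wq}
W=\sqrt n\,K^{-1/2}\big(q(\hat\theta_n)-q(\theta_0)\big).
\end{equation}

\begin{lemma}\label{moments}
As $n\to\infty$, $W$ converges in distribution to $Z$. If $\beta<\infty$, then $\E\xi_1=0$ and $\mathrm{Cov}(\xi_1)=\Id$.
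\end{lemma}

\begin{proof}
By \eqref{Wq}, Theorem \ref{classical} and the differentiability of $q$, we have $W=UT+o_{\Prob}(1)$ with $U=K^{-1/2}JI(\theta_0)^{-1/2}$. As $UU^\intercal=\Id$, the first claim follows. Hence $W/\sqrt n\to0$ in probability, and the law of large numbers gives $\E\xi_1=0$. The central limit theorem then identifies $\mathrm{Cov}(\xi_1)$ with the covariance of $Z$.
\end{proof}

\begin{lemma}\label{thin}
Let $\xi_1,\ldots,\xi_n$ be any i.i.d.\ random vectors in $\R^d$ with mean zero and identity covariance. Define $W$ and $\beta$ as above, and suppose that $\beta<\infty$. For every $h\in C_b^2(\R^d)$,
\[
|\E h(W)-\E h(Z)|\le\frac{\beta|h|_2}{3}\sqrt{\frac{2}{\pi n}}.
\]
\end{lemma}

\begin{proof}
Let $u_v(x)=\E h(x+\sqrt v\,Z)$. For $v>0$, differentiating the Gaussian density gives the heat equation $\partial_vu_v=\frac12\Delta u_v$ and, for all $x,y\in\R^d$,
\begin{equation}\label{smooth}
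|y\cdot\nabla\partial_{jk}u_v(x)|
=\frac{1}{\sqrt v}\,\big|\E[(y\cdot Z)\,\partial_{jk}h(x+\sqrt v\,Z)]\big|
\le c_v\|y\|_2,\qquad c_v=|h|_2\sqrt{\frac{2}{\pi v}}.
\end{equation}
Put $\eta_i=\xi_i/\sqrt n$, let $b_1,\ldots,b_n$ be independent Bernoulli$(p)$ variables, independent of the $\eta_i$, and set
\[
F(p)=\E\,u_{1-p}(b_1\eta_1+\cdots+b_n\eta_n),\qquad 0\le p\le1.
\]
Then $F(0)=\E h(Z)$ and $F(1)=\E h(W)$. The expectation over the $b_i$ is a finite sum, and $u_v$ and $\Delta u_v$ are uniformly bounded. So $F$ is continuous on $[0,1]$ and can be differentiated term by term on $(0,1)$.

Fix $p\in(0,1)$, and write $\eta=\eta_1$ and $\psi(y)=\E\,u_{1-p}(y+b_2\eta_2+\cdots+b_n\eta_n)$. The expectation defining $F$ is affine in the success probability of each $b_i$, and by symmetry all $n$ slopes equal $\E\psi(\eta)-\psi(0)$. The variance $1-p$ contributes through the heat equation. Therefore
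\begin{align*}
F'(p)&=n\,\E[\psi(\eta)-\psi(0)]-\tfrac12\,\E\,\Delta\psi(b_1\eta)\\
&=n\,\E\big[\psi(\eta)-\psi(0)-\eta\cdot\nabla\psi(0)-\tfrac12\eta^\intercal\nabla^2\psi(0)\eta\big]
-\frac p2\,\E\big[\Delta\psi(\eta)-\Delta\psi(0)\big],
\end{align*}
where the second line uses $\E\eta=0$ and $n\,\E\eta\eta^\intercal=\Id$.

Being an average of translates of $u_{1-p}$, the function $\psi$ also satisfies $|y\cdot\nabla\partial_{jk}\psi|\le c_{1-p}\|y\|_2$. By Taylor's theorem, the two brackets in the last line are thus bounded in absolute value by $\frac16c_{1-p}\|\eta\|_1^2\|\eta\|_2$ and $d\,c_{1-p}\|\eta\|_2$, respectively. Hence
\[
|F'(p)|\le|h|_2\sqrt{\frac{2}{\pi n(1-p)}}\;
\E\Big[\|\xi_1\|_2\Big(\frac{\|\xi_1\|_1^2}{6}+\frac{pd}{2}\Big)\Big].
\]
Integrate, using $\int_0^1(1-p)^{-1/2}\,dp=2$ and $\int_0^1p(1-p)^{-1/2}\,dp=\frac43$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
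If $|h|_2=0$, then $h$ is constant. If $|h|_2>0$ and $\beta=\infty$, both bounds are infinite. So assume $\beta<\infty$.

\medskip
\noindent\textbf{Step 1: The bound \eqref{new}.} Lemmas \ref{moments} and \ref{thin} bound $|\E h(W)-\E h(Z)|$ by the first term of \eqref{new}. Subtracting the two vectors in \eqref{Adef} and using \eqref{Wq} gives
\[
A_1-A_2=nLJD-nK^{-1/2}\big(q(\hat\theta_n)-q(\theta_0)\big)=\sqrt n\,(T-W).
\]
Since $\|D\|_2\ge\epsilon$ outside $G$, we have pointwise
\[
|h(T)-h(W)|\le\frac{2\|h\|}{\epsilon^2}\|D\|_2^2+\frac{|h|_1}{\sqrt n}\|A_1-A_2\|_1\mathbf 1_G.
\]
Taking expectations yields the other two terms.

\medskip
\noindent\textbf{Step 2: The bound \eqref{old}.} As $\E\xi_i\xi_i^\intercal=\Id$, the sum over $j,k,l$ in \eqref{old} equals $\E\|\xi_1\|_1^3+2d\,\E\|\xi_1\|_1$, which is at least $\beta$. The constants satisfy
\[
\frac13\sqrt{\frac2\pi}=\frac{8}{3\pi}\cdot\frac{\sqrt\pi}{4\sqrt2}<\frac{\sqrt\pi}{4\sqrt2}.
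\]
For the last term, use the triangle inequality and $\E[Y\mathbf 1_G]\le\E[Y\,|\,G]$ for $Y\ge0$.
\end{proof}

\section{Normally distributed random variables}

We return to the example of \cite[Section 3]{AG}. The observations are $\mathrm N(\mu,\sigma^2)$ and $\theta_0=(\mu,\sigma^2)^\intercal$. For $n\ge2$ the MLE is $\hat\theta_n=\big(\bar X,\,n^{-1}\sum_{i}(X_i-\bar X)^2\big)^\intercal$.

\begin{corollary}\label{cor}
In this model, for $n\ge2$ and $h\in C_b^2(\R^2)$,
\[
|\E h(T)-\E h(Z)|\le\frac{5.5\,|h|_2}{\sqrt n}+\frac{|h|_1}{\sqrt{2n}}.
\]
\end{corollary}

\begin{remark}
Corollary 3.1 of \cite{AG} has $7$ in place of $5.5$. The calculation is also shorter here, because it needs only two moments of $\|\xi_1\|_2$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
Following \cite{AG}, take $q(\theta)=(\theta_1,\theta_2+(\theta_1-\mu)^2)^\intercal$ and $g(x)=(x,(x-\mu)^2)^\intercal$. Then \eqref{structure} holds, $J=I_{2\times2}$ and $K=I(\theta_0)^{-1}=\mathrm{diag}(\sigma^2,2\sigma^4)$. Consequently
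\[
A_1=0,\qquad A_2=\Big(0,\ \frac{n(\bar X-\mu)^2}{\sqrt2\,\sigma^2}\Big)^\intercal,\qquad \E\|A_2\|_1=\frac1{\sqrt2}.
\]
With $N=(X_1-\mu)/\sigma$ we have $\xi_1=(N,(N^2-1)/\sqrt2)^\intercal$, so $\|\xi_1\|_2^2=(N^4+1)/2$. From $\E N^4=3$ and $\E N^8=105$ we get $\E\|\xi_1\|_2^2=2$ and $\E\|\xi_1\|_2^4=28$. The Cauchy--Schwarz inequality now gives
\[
\beta\le2\,\E\|\xi_1\|_2^3+4\,\E\|\xi_1\|_2\le2\sqrt{56}+4\sqrt2<20.63,
\]
whence $\frac\beta3\sqrt{2/\pi}<5.5$. Since $\E\|D\|_2^2<\infty$, letting $\epsilon\to\infty$ in \eqref{new} completes the proof.
\end{proof}

\end{document}
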